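# The Exact Size of the Convergence Neighborhood of ADMM with a Generative Compound Gaussian Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyons, Raj and Cheney solve linear inverse problems with an alternating direction method of multipliers (ADMM) that combines a compound Gaussian prior and a generative prior. Their main theorem asserts linear convergence to a neighborhood of a solution. This paper determines the size of that neighborhood, when it collapses to a point, and how the iterates behave inside it. We keep their safeguarded dual step, with base step $\sigma_0$ and a large fixed penalty $\rho$. We allow nonsmooth regularizers and do not require a nearly isometric generator. Under a generic regularity condition, every run settles near a Karush–Kuhn–Tucker (KKT) pair $(v^\dagger,\phi^\dagger)$. Either it converges linearly to that pair, or its dual variable converges at the exact order $1/\ln k$. Unless the run passes close to a second KKT point, the final dual error is $(\|\phi^\dagger\|-\sigma_0/\ln\rho)_+$ up to lower-order terms. The radius of the neighborhood is comparable to this error divided by $\rho$. Exact linear convergence therefore has a sharp threshold at $\sigma_0\sim\|\phi^\dagger\|\ln\rho$. If the initial sublevel set contains only one KKT point, these conclusions hold for the global minimizer with no hypothesis on the iterates.

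## I. Introduction

### A. Motivation

Generative adversarial networks (GANs) are effective priors for ill-posed inverse problems [3]. Latorre *et al.* [2] impose such a prior through ADMM. Lyons, Raj and Cheney [1] extend that method so that the network generates the scale variable of a compound Gaussian (CG) model. They call the result A-CG-GAN.

Both analyses cap the $k$th dual increment at $\sigma_0/(k\ln^2(k+1))$, which keeps the dual variable bounded. A safeguard of this type also appears in [5] and is motivated by [6]. The main theorem of [1] bounds a weighted squared error by a geometrically decaying term plus a term proportional to $1/\rho$. It has four limitations:

- The neighborhood is only bounded from above. Behavior inside it is not described, a question that [2] explicitly leaves to future work.
- The dual and Gaussian iterates are assumed to stay a positive distance from their optimal values, which excludes exact convergence.
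- The regularizers are assumed smooth, although the proposed cost contains an $\ell_1$ term.
- The generator is assumed to be a near-isometry.

Exact convergence is known for other nonconvex ADMM schemes. Hien and Papadimitriou [7] allow nonlinear constraints, but need a smooth last block that satisfies a range condition. That condition fails here, because the last block is absent from the generator constraint. Two-block nonlinear constraints are treated in [8], and multi-affine constraints in [9]. For linear couplings, Xie *et al.* [10] prove local convergence. Lin *et al.* [11] prove global convergence to KKT points for two linearly coupled nonsmooth blocks under an error bound, using the classical uncapped multiplier update. To our knowledge, no earlier work determines when the safeguarded method is exact at a fixed penalty.

### B. Contributions

For A-CG-GAN with the dual step rule of [1], we prove the following.

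1. **Dichotomy.** From every start, either the iterates converge linearly to an exact KKT pair, or the dual iterates converge at the order $1/\ln k$.
2. **Size of the neighborhood.** We give matching upper and lower bounds on its radius, and an asymptotic formula for the limiting feasibility gap.
3. **Sharp threshold.** The neighborhood vanishes above $\sigma_0\sim\|\phi^\dagger\|\ln\rho$ and persists below it. We also determine when the final linear phase begins.

The formula in item 2 and the exactness in item 3 concern runs that do not pass close to a second KKT point. This is automatic when the initial sublevel set contains a single KKT point.

We remove near-isometry and smoothness of the regularizers. We add a KKT error bound, which is shown to be generic, and we use the strong convexity of the Gaussian regularizer. Global optimality requires a condition on the landscape: Section IV shows that Assumptions 1 and 2 of [1] alone cannot give a vanishing neighborhood of a global minimizer.

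Two ingredients come from earlier work. The estimate "primal error $\lesssim$ dual error$/\rho$" is classical for exact minimization of the augmented Lagrangian [6]. Our energy function is modeled on the primal-plus-dual gap of Hong and Luo [12]. The new part is the analysis of how the safeguard interacts with the time scale of the primal iterates.

### C. Preliminaries

The unknown $c\in\mathbb R^n$ is observed through $y=Ac+\nu$, where $\nu$ is noise. A CG prior [4] writes $c=z\odot u$, the entrywise product of a scale variable $z$ and a Gaussian variable $u$. The generative prior requires $z=G(x)$ for a network $G:\mathbb R^d\to\mathbb R^n$.

## II. ADMM with CG-GAN Prior (A-CG-GAN)

Let $v=(x,z,u,c)$, and let $\mathcal D_x\subset\mathbb R^d$ be nonempty, compact and convex. The problem is

$$\min_{v:\,x\in\mathcal D_x}F(v)\quad\text{s.t.}\quad \xi(v):=\big(z-G(x),\;c-z\odot u\big)=0, \tag{1}$$

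where $F(v)=f_y(c)+R_1(x)+R_2(z)+R_3(u)+R_4(c)$. The cost proposed in [1] is

$$F(v)=\tfrac12|y-Ac|^2+R_1(x)+\mu\|z\|_1+\tfrac\lambda2(u-\mu_u)^T\Sigma_u(u-\mu_u). \tag{2}$$

Here $|\cdot|$ is the Euclidean norm. For $\phi=(\phi^{(1)},\phi^{(2)})\in\mathbb R^{2n}$, put $\|\phi\|=\max\{|\phi^{(1)}|,|\phi^{(2)}|\}$. Define

$$\mathcal L_\rho(v,\phi)=F(v)+\langle\phi,\xi(v)\rangle+\tfrac\rho2|\xi(v)|^2,\qquad \eta_k=\frac1{(k+1)\ln^2(k+2)}.$$

**Algorithm 1 (A-CG-GAN).** Choose $x_0\in\mathcal D_x$, and set $z_0=G(x_0)$ and $\phi_0=0$. Let $u_0$ minimize $F(x_0,z_0,u,z_0\odot u)$, and set $c_0=z_0\odot u_0$. For $k=0,1,\dots$:

1. Update $x$ by $J_x\ge1$ proximal gradient steps on $\mathcal L_\rho(\cdot,\phi_k)$ over $\mathcal D_x$, with step size $\alpha/\rho$.
2. Minimize $\mathcal L_\rho(\cdot,\phi_k)$ over $z$, then over $u$, then over $c$. Call the result $v_{k+1}$.
3. With $\xi_{k+1}=\xi(v_{k+1})$, set

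$$\phi_{k+1}=\phi_k+\sigma_{k+1}\xi_{k+1},\qquad \sigma_{k+1}=\sigma_0\min\{1,\eta_k/\|\xi_{k+1}\|\}. \tag{3}$$

Rule (3) is the one used in the main theorem of [1]. We solve the $z$-subproblem exactly, whereas [1] approximates it by FISTA. For (2), the exact solution is a coordinatewise soft threshold. We impose no ball constraints on $z,u,c$ and instead prove that these iterates are bounded.

Taking $f_y=R_4=0$ and $R_3=\frac12|u|^2$ keeps $u_k$, $c_k$ and $\phi_k^{(2)}$ at zero. Our results therefore also cover the fixed-penalty, exact-minimization variant of the method in [2], started at a feasible point with zero multiplier.

## III. Convergence Results

### A. Preliminaries

We include the indicator of $\mathcal D_x$ in $F$ when taking subdifferentials and proximal maps. Define

$$\operatorname{res}(v,p)=\operatorname{dist}\big(0,\;\partial F(v)+\nabla\xi(v)p\big).$$

A *KKT pair* $(v^\dagger,\phi^\dagger)$ satisfies $\operatorname{res}(v^\dagger,\phi^\dagger)=0$ and $\xi(v^\dagger)=0$. We then call $v^\dagger$ a *KKT point*.

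**Assumption 1.** The functions $f_y,R_1,\dots,R_4$ are real-valued and convex, and $R_3$ is strongly convex.

**Assumption 2.** The generator $G$ is continuously differentiable. On $\mathcal D_x$, its Jacobian has norm at most $\tau_G>0$ and is $L_G$-Lipschitz. The step parameter satisfies
$$0<\alpha\le\big(\tau_G^2+L_G(1+\tau_G\operatorname{diam}\mathcal D_x)\big)^{-1}.$$

**Assumption 3.** For each KKT pair $(v^\dagger,\phi^\dagger)$ there is a constant $C$ such that, for all $(v,p)$ near it,

$$|v-v^\dagger|+|p-\phi^\dagger|\le C\big(\operatorname{res}(v,p)+|\xi(v)|\big). \tag{4}$$

The cost (2) satisfies Assumption 1 when $R_1$ is convex and $\Sigma_u\succ0$. Assumption 3 is the isolated calmness of the KKT system [13].

Throughout, we take

$$\rho\ge\rho_0,\qquad 1\le\sigma_0\le\gamma_0\rho, \tag{5}$$

with $\rho_0$ sufficiently large and $\gamma_0>0$ sufficiently small. The letters $C$ and $\gamma$ denote large and small positive constants that may change between occurrences. All constants, including $\rho_0$, $\gamma_0$ and those in $O(\cdot)$, depend only on the problem, $\alpha$ and $J_x$. They do not depend on $\rho$, $\sigma_0$, $x_0$ or $k$.

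We use the following notation:

1. $s=\sigma_0/\ln\rho$ and $\varepsilon=\ln\ln\rho/\ln\rho$.
2. $p_k=\phi_k+\rho\xi_{k+1}$ and $\theta_k=\sigma_{k+1}/\rho$, so that $\phi_{k+1}=(1-\theta_k)\phi_k+\theta_kp_k$.
3. $r_k=\sqrt{\rho\,[\mathcal L_\rho(v_k,\phi_k)-\mathcal L_\rho(v_{k+1},\phi_k)]}$. The radicand is shown below to be nonnegative.
4. $\phi_\infty=\lim_k\phi_k$. This limit exists because $\|\phi_{k+1}-\phi_k\|\le\sigma_0\eta_k$ is summable.

### B. Core Theoretical Guarantees

We first show that Assumption 3 is generic, in the spirit of [14], [15].

**Proposition 1.** *Let Assumptions 1 and 2 hold. For almost every $(a,b)\in\mathbb R^{d+3n}\times\mathbb R^{2n}$, the problem of minimizing $F(v)-\langle a,v\rangle$ subject to $x\in\mathcal D_x$ and $\xi(v)=b$ satisfies Assumption 3.*

The proof is in Appendix B. After adding a bias to $G$ and translating $c$, the perturbed problem is again of the form (1).

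From now on, Assumptions 1–3 and (5) are in force. The next proposition attaches a KKT pair to every run.

**Proposition 2.** *For every $x_0\in\mathcal D_x$, the iterates $v_k$ lie in a fixed compact set, and*

$$F(v_k)\le F(v_0)+C\rho^{-1/2},\qquad \sum_{k\ge0}r_k^2\le C\rho,\qquad |x_k-x_0|\le C\sqrt{k/\rho}. \tag{6}$$

*There are a KKT pair $(v^\dagger,\phi^\dagger)$ and an index $K$ such that, for all $k\ge K$,*

$$|v_{k+1}-v^\dagger|+|p_k-\phi^\dagger|\le C\big(r_k+|\phi_k-\phi^\dagger|/\rho\big). \tag{7}$$

*Call the run* **direct** *if no iterate comes within $(\ln\rho)^{-1/2}$ of a KKT point other than $v^\dagger$. For a direct run one can take $K\le\frac12\rho\ln^2\rho$.*

The proof is in Appendix C. Next, we sharpen the dual bound $\|\phi_k\|\le4\sigma_0$ of [1] by a factor of order $\ln\rho$.

**Proposition 3.** *For every $x_0\in\mathcal D_x$, we have $\sup_k\|\phi_k\|\le(1+C\varepsilon)s$. Moreover, $\|\phi_k\|\le C\varepsilon s$ for $k\le\lceil\rho\ln^2\rho\rceil$.*

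The proof is in Appendix D. We now state the main theorem.

**Theorem 4.** *Let $x_0\in\mathcal D_x$ be arbitrary, and let $(v^\dagger,\phi^\dagger)$ be the pair from Proposition 2.*

*(i) (Radius.) Every limit point of $\rho\|\xi_k\|$ equals $(1+O(1/\rho))\|\phi_\infty-\phi^\dagger\|$, and*

$$\gamma\frac{\|\phi_\infty-\phi^\dagger\|}{\rho}\le\liminf_k|v_k-v^\dagger|\le\limsup_k|v_k-v^\dagger|\le C\frac{\|\phi_\infty-\phi^\dagger\|}{\rho}.$$

*(ii) (Dichotomy.) Exactly one of the following holds.*

- *(L) There is an index $T'$ such that, for all $k>T'$,*
$$|v_k-v^\dagger|+|\phi_k-\phi^\dagger|\le C\rho^{3/2}(1-\gamma/\rho)^{k-T'}.$$
- *(S) For all sufficiently large $k$,*
$$\|\phi_k-\phi_\infty\|=\big(1+O(\rho^{-1/2})\big)\,\frac{\sigma_0}{\ln k}.$$

*(iii) (Below the threshold.) If $(1+C\varepsilon)s<\|\phi^\dagger\|$, then (S) holds and $\phi_\infty\ne\phi^\dagger$.*

*(iv) (Exact size, and above the threshold.) If the run is direct, then*

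$$\|\phi_\infty-\phi^\dagger\|=\Big(\|\phi^\dagger\|-\frac{\sigma_0}{\ln\rho}\Big)_++O(\varepsilon s). \tag{8}$$

*If also $(1-C\varepsilon)s>\|\phi^\dagger\|$, then (L) holds with*

$$\frac{\ln\rho}{\ln T'}=1-\frac{\|\phi^\dagger\|}{s}+O(\varepsilon). \tag{9}$$

The proof is in Appendix E. The following consequence is the counterpart of the main theorem of [1]. It makes no assumption on the iterates.

**Corollary 5.** *Suppose that $\{F\le\bar F\}$ contains exactly one KKT point $v^*$, and let the constants also depend on $\bar F$. Then $v^*$ is the unique global minimizer of (1). Every run with $F(v_0)\le\bar F$ is direct, has $v^\dagger=v^*$, and satisfies*

$$|v_k-v^*|\le Ce^{-\gamma k/\rho}+C(1+s)/\rho\qquad\text{for all }k\ge0. \tag{10}$$

*All parts of Theorem 4 apply to it. In particular, for every sufficiently large fixed $\rho$, the choice $\sigma_0=\ln^2\rho$ gives linear convergence to $v^*$ itself.*

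The proof is in Appendix F. We add three remarks in the setting of Corollary 5, writing $\phi^*$ for the multiplier of $v^*$.

First, [1] proposes to shrink the neighborhood by increasing $\rho$. With $\sigma_0$ fixed, this drives all dual iterates to zero. If $\phi^*\neq0$, the limiting feasibility gap is then $(1+o(1))\|\phi^*\|/\rho$, as for a pure penalty method. Increasing $\rho$ can thus destroy exact convergence.

Second, for fixed $s>\|\phi^*\|$, equation (9) places the start of the final linear phase at $T'=\rho^{s/(s-\|\phi^*\|)+o(1)}$. The exponent diverges at the threshold.

Third, the time scale $\rho$ in (10) cannot be shortened. By (6), moving the latent variable a fixed distance takes at least a constant multiple of $\rho$ iterations.

## IV. Examples

**The threshold for the cost (2).** The KKT conditions give

$$\phi^{\dagger(2)}=A^T(y-Ac^\dagger),\qquad \phi^{\dagger(1)}\in u^\dagger\odot\phi^{\dagger(2)}-\mu\,\partial\|z^\dagger\|_1.$$

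The threshold is therefore governed by the back-projected data residual and the $\ell_1$ weight.

For an explicit instance, take $d=n=1$, $G(x)=x$, $\mathcal D_x=[-1,1]$, $A=\Sigma_u=1$ and $y=\mu_u=0$. Let $R_1(x)=\frac12(x-b)^2$ with $0<b<\mu$. The only KKT pair is $v^*=0$, $\phi^*=(-b,0)$. Near this pair, a small residual forces $z=0$, because $b<\mu$. Then

$$|x|,|c|\le|\xi|,\qquad |u|\le\operatorname{res}/\lambda,\qquad |p^{(1)}+b|,\;|p^{(2)}|\le\operatorname{res}+|\xi|,$$

so (4) holds. Corollary 5 applies to every start, and the threshold is $\sigma_0\sim b\ln\rho$.

**A landscape condition is needed for global optimality.** Let $h$ be smooth and compactly supported, with $h=0$ near $0$ and $h(1)=3$. Put

$$G(x)=(x,h(x)),\quad \mathcal D_x=[-2,2],\quad R_2(z)=\tfrac12|z-(0,3)|^2,\quad R_3(u)=\tfrac12|u|^2,$$

and set the other terms to zero. All terms are smooth and convex, and $G$ is a smooth near-isometry. Thus Assumptions 1 and 2 of [1] hold.

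Start at $x_0=0$. By induction, $u_k$, $c_k$, $\phi_k^{(2)}$ and the first coordinates of $z_k$ and $\phi_k^{(1)}$ all vanish. Hence $x_k=0$ for every $k$, $\rho$ and $\sigma_0$. The optimal cost is $9/2$ when $x=0$ and $1/2$ when $x=1$. The run therefore stays a fixed distance from every global minimizer.

## V. Conclusion and Future Work

The neighborhood in the convergence theory of A-CG-GAN comes from the finite total movement that the safeguard allows the dual variable. Almost none of this allowance is used during the roughly $\rho$ iterations in which the primal variables settle. What remains is $\sigma_0/\ln\rho$ to leading order, and a direct run is exact when this exceeds the norm of the multiplier.

Several questions remain open. We have not proved that most starts give direct runs when there are several KKT points. The results require large $\rho$ and small $\sigma_0/\rho$, with constants that are not explicit. They do not cover Adam updates, nonsmooth generators or nonunique multipliers.

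## VI. Appendix

### A. Preliminary Tools

For $q\in\mathbb R^{2n}$, define the energy

$$E_k^q=\mathcal L_\rho(v_k,\phi_k)+\tfrac2\rho|\phi_k-q|^2.$$

Let $M=1+\sup_{x_0}F(v_0)$. This is finite because $F(v_0)\le F(x_0,G(x_0),0,0)$.

Convex functions have affine minorants, and $R_3$ is strongly convex. For $x\in\mathcal D_x$ we also have $|z|\le C+|\xi|$ and $|c|\le|\xi|+(C+|\xi|)|u|$. Young's inequality gives $F(v)\ge\gamma|u|^2-C-C|\xi|^2$. Hence, for large $\rho$,

$$\mathcal L_\rho(v,\phi)+\frac{2|\phi|^2}\rho\;\ge\; F(v)+\frac\rho4|\xi|^2+\frac{|\phi|^2}\rho\;\ge\;\gamma|u|^2+\frac\rho8|\xi|^2+\frac{|\phi|^2}\rho-C. \tag{11}$$

If the left side is at most $M$, then $|\phi|+\rho|\xi|\le C\sqrt\rho$ and $(z,u,c)$ lies in the interior of a fixed closed ball. Let $\mathcal V$ be the product of $\mathcal D_x$ with that ball.

Subgradients of $f_y+R_4$ and $R_2$ are bounded on bounded sets. The $c$-component of the residual therefore bounds $p^{(2)}$, and the $z$-component then bounds $p^{(1)}$. This gives

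$$|p|\le C\big(1+\operatorname{res}(v,p)\big)\qquad(v\in\mathcal V). \tag{12}$$

At a KKT point, $z=G(x)$, and $(u,c)$ is the unique solution of the convex problem obtained by fixing $x$ and $z$. So $x$ determines the point, and the point lies in $\mathcal V$. By (12) and closedness of the graph of $\partial F$, the set of KKT pairs is compact. By (4) it is discrete, and hence finite.

The multipliers of one KKT point form a finite convex set, so the multiplier is unique. There is thus a $\beta>0$ such that the $x$-components of distinct KKT pairs are at least $\beta$ apart.

**Lemma 1.** *If $E_k^0\le M$, then the primal updates of step $k$ do not increase $\mathcal L_\rho(\cdot,\phi_k)$. Moreover, $v_{k+1}\in\mathcal V$, $\;|\phi_k|+\rho|\xi_{k+1}|\le C\sqrt\rho$, and*

$$|x_{k+1}-x_k|\le Cr_k/\rho,\qquad \operatorname{res}(v_{k+1},p_k)\le Cr_k,\qquad |p_k|\le C(1+r_k).$$

*Proof.* The smooth part of the $x$-subproblem has gradient $-\nabla G(x)\big(\phi_k^{(1)}+\rho(z_k-G(x))\big)$. By (11), its Lipschitz constant on $\mathcal D_x$ is at most

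$$\rho\tau_G^2+L_G\big(C\sqrt\rho+\rho\tau_G\operatorname{diam}\mathcal D_x\big)\le\rho/\alpha.$$

A proximal gradient step of length $\ell$ therefore lowers $\mathcal L_\rho$ by at least $\rho\ell^2/(2\alpha)$. It leaves an $x$-subgradient of norm at most $2\rho\ell/\alpha$.

Let $\ell_1,\dots,\ell_{J_x}$ be the step lengths, and write $\Delta z=z_{k+1}-z_k$, and so on. Strong convexity of the other three subproblems gives

$$r_k^2\ge\gamma\Big(\rho^2\sum_j\ell_j^2+\rho^2|\Delta z|^2+\rho|\Delta u|^2+\rho^2|z_{k+1}\odot\Delta u|^2+\rho^2|\Delta c|^2\Big). \tag{13}$$

In particular $\mathcal L_\rho$ does not increase, so (11) yields the bounds on $v_{k+1}$ and $\xi_{k+1}$, as well as $|p_k|\le C\sqrt\rho$. The bound on $|x_{k+1}-x_k|$ follows from (13).

Each of $z,u,c$ has zero partial residual immediately after its own update. The later updates change the partial gradients of the smooth part by at most the following amounts:

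- for $x$, by $C\rho|\Delta z|$;
- for $z$, by $|p_k||\Delta u|+C\rho(|z_{k+1}\odot\Delta u|+|\Delta c|)$;
- for $u$, by $C\rho|\Delta c|$.

Each is at most $Cr_k$ by (13). This bounds the residual, and (12) gives the last claim. ∎

**Lemma 2.** *If $E_k^0\le M$, then for every $q$,*

$$E_{k+1}^q\le E_k^q-\frac{r_k^2}\rho+\frac{2\theta_k}\rho\big(|p_k-q|^2-|\phi_k-q|^2\big).$$

*Proof.* The dual update raises $\mathcal L_\rho$ by $\theta_k|p_k-\phi_k|^2/\rho$. Combine this with $\theta_k\le\gamma_0\le\frac12$ and the identity

$$|\phi_{k+1}-q|^2=(1-\theta_k)|\phi_k-q|^2+\theta_k|p_k-q|^2-\theta_k(1-\theta_k)|p_k-\phi_k|^2. \tag{14}$$

This proves the lemma. ∎

Fix a small constant $\delta\in(0,1]$, chosen before $\rho_0$ and $\gamma_0$. Call step $k$ *quiet* if $r_k\le\delta$.

**Lemma 3.** *Let $E_k^0\le M$. If step $k$ is quiet, there is a unique KKT pair with $|x_{k+1}-x^\dagger|\le\beta/4$, and (7) holds for it. We say that this pair is attached to the step. If step $k$ is not quiet, then (7) holds for every KKT pair.*

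*Proof.* At a quiet step, $(v_{k+1},p_k)$ lies in a fixed compact set, and

$$\operatorname{res}(v_{k+1},p_k)+|\xi_{k+1}|\le C(\delta+\rho^{-1/2})$$

with $C$ independent of $\delta$. By compactness and closedness of the graph of $\partial F$, this point lies in any prescribed neighborhood of the set of KKT pairs, provided $\delta$ and $1/\rho$ are small. So (4) applies. Substituting $|\xi_{k+1}|\le(|p_k-\phi^\dagger|+|\phi_k-\phi^\dagger|)/\rho$ and absorbing the first term gives (7).

At any other step, the left side of (7) is at most $C(1+r_k)\le C(1+1/\delta)r_k$. ∎

For a given KKT pair, write

$$e_k=\phi_k-\phi^\dagger,\qquad w_k=p_k-\phi^\dagger,\qquad a_k=\mathcal L_\rho(v_k,\phi_k)-F(v^\dagger)+\frac{|e_k|^2}{2\rho}.$$

Then $\rho\xi_{k+1}=w_k-e_k$ and $e_{k+1}=(1-\theta_k)e_k+\theta_kw_k$.

**Lemma 4.** *If $E_k^0\le M$ and (7) holds at step $k$, then*

$$E_{k+1}^{\phi^\dagger}\le E_k^{\phi^\dagger}-\frac{r_k^2}{2\rho}-\frac{\theta_k|e_k|^2}\rho, \tag{15}$$

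$$|a_k|\le C\min\big\{1,\;r_k^2+|e_k|^2/\rho^2\big\}. \tag{16}$$

*Proof.* By (7), $|w_k|^2\le Cr_k^2+\frac12|e_k|^2$. Lemma 2 then gives (15) when $\gamma_0$ is small.

The bound $|a_k|\le C$ follows from (11), and it proves (16) when $r_k>1$. Suppose $r_k\le1$, so that $|p_k|\le C$. Put $v=v_{k+1}$ and $t=|v-v^\dagger|$. Completing a square gives

$$a_k=\frac{r_k^2}\rho+\frac{|w_k|^2}{2\rho}+\mathcal L_0(v,\phi^\dagger)-F(v^\dagger).$$

For bounded $p$, the function $\mathcal L_0(\cdot,p)+C|\cdot|^2$ is convex on $\mathcal V$. Its subgradient inequalities at $(v^\dagger,\phi^\dagger)$ and at $(v,p_k)$ give

$$-Ct^2\le\mathcal L_0(v,\phi^\dagger)-F(v^\dagger)\le\operatorname{res}(v,p_k)\,t+Ct^2+|w_k||\xi(v)|.$$

Since $|\xi(v)|\le Ct$, Lemma 1 and (7) yield (16). ∎

### B. Proof of Proposition 1

Let $P=\operatorname{prox}_F$, and define

$$\mathcal K(\omega,p)=\big(\omega-P\omega+\nabla\xi(P\omega)p,\;\xi(P\omega)\big).$$

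This is a locally Lipschitz map from $\mathbb R^{d+5n}$ to itself. By Rademacher's theorem and the area formula [16], such a map sends the points where its derivative is missing or singular into a null set. Take $(a,b)$ outside this null set.

The map $\omega\mapsto(P\omega,\omega-P\omega)$ is a bijection onto the graph of $\partial F$. Hence the KKT pairs of the perturbed problem correspond to the preimages $(\omega^\dagger,\phi^\dagger)$ of $(a,b)$. At each preimage $\mathcal K$ has an invertible derivative, so nearby

$$|\omega-\omega^\dagger|+|p-\phi^\dagger|\le C|\mathcal K(\omega,p)-(a,b)|.$$

Given $(v,p)$ near $(v^\dagger,\phi^\dagger)$, let $g\in\partial F(v)$ attain the residual of the perturbed problem, and set $\omega=v+g$. If this residual is small, then $\omega$ is near $\omega^\dagger$. The last display and $|v-v^\dagger|\le|\omega-\omega^\dagger|$ give (4). If the residual is not small, (4) holds after enlarging $C$. ∎

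### C. Settling of the Iterates (Proof of Proposition 2)

We show by induction that $E_k^0\le M$. This holds at $k=0$, since $E_0^0=F(v_0)$. Assume it holds through index $k$.

For $i\le k$, let $q_i$ be the multiplier attached to the latest quiet step at or before $i$. Set $q_i=0$ if there is no such step. By Lemmas 3 and 4,

$$E_{i+1}^{q_i}\le E_i^{q_i}-r_i^2/(2\rho).$$

Before the first quiet step, this follows instead from Lemma 2 and $|p_i|\le Cr_i$. Since $|\phi_i|\le C\sqrt\rho$, replacing one center $q$ by another changes the energy by at most $C\rho^{-1/2}$.

Suppose consecutive quiet steps $j<j'$ have different attached pairs. By Lemmas 1 and 3, $|x_{j'}-x_{j+1}|\ge\beta/2-C/\rho\ge\beta/3$. The steps in between are not quiet, so

$$\sum_{j<i<j'}\frac{r_i^2}{4\rho}\ge\gamma\delta\sum_{j<i<j'}|x_{i+1}-x_i|\ge\gamma_1 \tag{17}$$

for a constant $\gamma_1>0$. For large $\rho$, this exceeds the cost of changing the center. Only the change at the first quiet step is left unpaid. Therefore

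$$E_{k+1}^{q_k}+\sum_{i\le k}\frac{r_i^2}{4\rho}\le F(v_0)+C\rho^{-1/2}. \tag{18}$$

Lemma 1 also gives $|\phi_{k+1}|\le C\sqrt\rho$. Hence $E_{k+1}^0\le F(v_0)+C\rho^{-1/2}\le M$, which closes the induction.

The first two bounds in (6) now follow from (11) and (18). The third follows from Lemma 1 and the Cauchy–Schwarz inequality.

By (6) and (17), all late steps are quiet and are attached to a single pair $(v^\dagger,\phi^\dagger)$. Let $K$ be one more than the last quiet step attached to a different pair, or $K=0$ if there is none. Lemma 3 gives (7) for $k\ge K$. Put

$$g_k=E_k^{\phi^\dagger}-F(v^\dagger)=a_k+\frac{3|e_k|^2}{2\rho}.$$

By (15), $g_k$ is nonincreasing for $k\ge K$. Its limit is nonnegative by (16), since $r_k\to0$. Thus

$$0\le g_k\le C\big(r_k^2+|e_k|^2/\rho\big)\qquad(k\ge K). \tag{19}$$

It remains to treat direct runs. Write $|p_k|^2\le C_0+Cr_k^2$. By (14) with $q=0$,

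$$(|\phi_{k+1}|^2-C_0)_+\le(|\phi_k|^2-C_0)_++C\sigma_0r_k^2/\rho.$$

Summing and using (6) gives $|\phi_k|^2\le C\sigma_0$ for all $k$.

By (6), some $k_1\le\frac12\rho\ln^2\rho$ has $r_{k_1}\le C/\ln\rho$. By (7), $v_{k_1+1}$ is within $C/\ln\rho$ of its attached KKT point. For a direct run, that point must be $v^\dagger$. Repeat the summation leading to (18), starting at $k_1$. With (16) and (19), it gives

$$\sum_{i\ge k_1}\frac{r_i^2}{4\rho}\le g_{k_1}\le C\big(\ln^{-2}\rho+\sigma_0/\rho\big)<\gamma_1,$$

provided $\rho_0$ is large and $\gamma_0$ is small. By (17), the attached pair never changes after $k_1$. Hence $K\le k_1$. ∎

### D. Dual-Variable Bound (Proof of Proposition 3)

Let $N=\lfloor\rho/\ln^4\rho\rfloor$. Summing (14) with $q=0$, and using Lemma 1 and (6), gives

$$\sum_{k<N}\theta_k|p_k-\phi_k|^2\le\frac{2\sigma_0}\rho\sum_{k<N}|p_k|^2\le C\sigma_0.$$

By the Cauchy–Schwarz inequality,

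$$\sum_{k<N}|\phi_{k+1}-\phi_k|\le\Big(\frac{N\sigma_0}\rho\Big)^{1/2}(C\sigma_0)^{1/2}\le\frac{C\sigma_0}{\ln^2\rho}\le C\varepsilon s.$$

For the later increments we use the cap. Comparison with an integral gives

$$H_k:=\sum_{j\ge k}\eta_j=\frac{1+O(1/k)}{\ln k}\qquad(k\ge2). \tag{20}$$

Both $\sigma_0H_N$ and $\sigma_0H_{\lceil\rho\ln^2\rho\rceil}$ therefore equal $(1+O(\varepsilon))s$. The first bounds all movement after step $N$. Their difference bounds the movement between steps $N$ and $\lceil\rho\ln^2\rho\rceil$. Both claims follow. ∎

### E. Convergence (Proof of Theorem 4)

Put

$$B_k=|e_k|/\rho+\sigma_0\eta_k,\qquad T=\max\{2K,\lceil\rho\ln^2\rho\rceil\}.$$

Let $T'$ be the first $k\ge T$ with $\|e_k\|\le2\rho\sigma_0\eta_k$, and let $T'=\infty$ if there is none. The next three lemmas describe the primal transient, the dual drift, and the final linear phase.

**Lemma 5.** *For $k\ge\max\{2K,\rho\}$, we have $|a_k|\le C(e^{-\gamma k/\rho}+B_k^2)$. For $k\ge T$, we have $|a_k|\le CB_k^2$ and $|w_k|\le C\sqrt\rho\,B_k$.*

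*Proof.* Let $j\ge K$ and $\Delta\phi=\phi_{j+1}-\phi_j$. Since $\rho\xi_{j+1}=w_j-e_j$,

$$a_{j+1}=a_j-\frac{r_j^2}\rho+\frac{\langle w_j,\Delta\phi\rangle}\rho+\frac{|\Delta\phi|^2}{2\rho}.$$

We have $|\Delta\phi|\le\sqrt2B_j$ and $|w_j|\le C(r_j+B_j)$. Young's inequality, followed by (16), gives

$$a_{j+1}\le a_j-\frac{r_j^2}{2\rho}+\frac{CB_j^2}\rho\le a_j-\frac\gamma\rho|a_j|+\frac{CB_j^2}\rho. \tag{21}$$

In particular, $a_{j+1}\le(1\pm\gamma/\rho)a_j+CB_j^2/\rho$ for both signs.

Iterate the minus version forward from $\lceil k/2\rceil$ to bound $a_k$ from above. Iterate the plus version backward from infinity to bound $a_k$ from below. Since $|a_j|\le C$, we obtain

$$|a_k|\le Ce^{-\gamma k/\rho}+\frac C\rho\sum_{j\ge k/2}e^{-\gamma|j-k|/\rho}B_j^2.$$

For $j\ge k/2$ we have $\eta_j\le C\eta_k$. Hence $|e_j-e_k|\le C\sigma_0\eta_k|j-k|$, and so $B_j\le CB_k(1+|j-k|/\rho)$. This proves the first claim.

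For $k\ge\rho\ln^2\rho$ and large $\rho$, we have $e^{-\gamma k/\rho}\le\eta_k^2\le B_k^2$. So $|a_k|\le CB_k^2$ for $k\ge T$. The first inequality in (21) then gives $r_k^2\le C\rho B_k^2$, and (7) bounds $w_k$. ∎

**Lemma 6.** *For $T\le k<T'$,*

$$(1-C\rho^{-1/2})\,\sigma_0\eta_k\le\|e_k\|-\|e_{k+1}\|\le\sigma_0\eta_k.$$

*Proof.* Here $\|e_k\|>2\rho\sigma_0\eta_k$, so $B_k\le C\|e_k\|/\rho$. Lemma 5 gives $\|w_k\|\le C\rho^{-1/2}\|e_k\|$. Therefore

$$\|\xi_{k+1}\|=\|w_k-e_k\|/\rho\ge\|e_k\|/(2\rho)>\eta_k.$$

The cap in (3) is thus active, and $\|e_{k+1}-e_k\|=\theta_k\|w_k-e_k\|=\sigma_0\eta_k$. This gives the upper bound. For the lower bound,

$$\|e_k\|-\|e_{k+1}\|\ge\theta_k\big(\|e_k\|-\|w_k\|\big)\ge\sigma_0\eta_k\,\frac{\|e_k\|-\|w_k\|}{\|e_k\|+\|w_k\|},$$

and the last ratio is at least $1-C\rho^{-1/2}$. ∎

**Lemma 7.** *If $T'<\infty$, then (L) holds.*

*Proof.* By Lemma 5 and the definition of $T'$, there is a constant $C_1$ such that

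$$g_k\le C_1\rho(\sigma_0\eta_k)^2 \tag{22}$$

at $k=T'$. Suppose (22) holds at some $k\ge T'$. We claim that $g_{k+1}\le(1-\gamma/\rho)g_k$.

*Case 1: $r_k^2\ge|e_k|^2/\rho$.* By (19), $r_k^2\ge\gamma g_k$. The claim follows from (15).

*Case 2: $r_k^2<|e_k|^2/\rho$.* By (19), $|e_k|^2\ge\gamma\rho g_k$. By (7), $|w_k|\le|e_k|$, so $\rho\|\xi_{k+1}\|\le2|e_k|$. Rule (3), $\sigma_0\ge1$ and (22) give

$$\theta_k|e_k|^2\ge\min\Big\{\frac{|e_k|^2}\rho,\;\frac{\sigma_0\eta_k|e_k|}2\Big\}\ge\gamma g_k.$$

The claim again follows from (15).

Since $k\ge\rho\ln^2\rho$, we have $\eta_{k+1}^2/\eta_k^2\ge1-C/k\ge1-\gamma/\rho$. Hence (22) holds at $k+1$, and the contraction continues for all later $k$. As $\sigma_0\eta_{T'}\le1$, we get $g_k\le C\rho(1-\gamma/\rho)^{k-T'}$.

Finally, (15) and (19) give $r_k^2\le2\rho g_k$, and (16) gives $|e_k|^2/\rho\le g_k+Cr_k^2$. Together with (7), these yield $|e_k|+|v_{k+1}-v^\dagger|\le C\rho\sqrt{g_k}$. This proves (L). ∎

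*Proof of Theorem 4.*

(i) Since $r_k\to0$, (7) gives the upper bound on the radius and also $\limsup_k|w_k|\le C\|\phi_\infty-\phi^\dagger\|/\rho$. The claim about $\rho\|\xi_k\|$ follows from $\rho\xi_{k+1}=w_k-e_k$. The lower bound on the radius then follows from $\|\xi_k\|\le C|v_k-v^\dagger|$.

(ii) If $T'<\infty$, Lemma 7 gives (L). If $T'=\infty$, Lemma 6 gives, for $k\ge T$,

$$(1-C\rho^{-1/2})\sigma_0H_k\le\|e_k\|-\|\phi_\infty-\phi^\dagger\|\le\|\phi_k-\phi_\infty\|\le\sigma_0H_k.$$

By (20), this is (S). The two alternatives are incompatible.

(iii) Proposition 3 gives $\|\phi_\infty\|<\|\phi^\dagger\|$. So (L) fails, and (S) holds.

(iv) For a direct run, $T=\lceil\rho\ln^2\rho\rceil$. Proposition 3 gives $\|e_T\|=\|\phi^\dagger\|+O(\varepsilon s)$. Summing Lemma 6 and using (20) gives, for every finite $k\in[T,T']$,

$$\|e_k\|=\|\phi^\dagger\|-s+\frac{\sigma_0}{\ln k}+O(\varepsilon s). \tag{23}$$

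If $T'=\infty$, let $k\to\infty$. Then $0\le\|\phi_\infty-\phi^\dagger\|=\|\phi^\dagger\|-s+O(\varepsilon s)$, which implies (8). This case cannot occur when $(1-C\varepsilon)s>\|\phi^\dagger\|$.

If $T'<\infty$, then $\phi_\infty=\phi^\dagger$ and $\|e_{T'}\|\le2\rho\sigma_0\eta_T=O(\varepsilon s)$. Equation (23) at $k=T'$ becomes

$$\sigma_0/\ln T'=s-\|\phi^\dagger\|+O(\varepsilon s).$$

Dividing by $s$ gives (9). The left side is positive, so $(\|\phi^\dagger\|-s)_+=O(\varepsilon s)$. This is (8). ∎

### F. Proof of Corollary 5

By (11), problem (1) has a global minimizer, and every global minimizer $v^\circ$ lies in $\mathcal V$. The minimizers of $F+j|\xi|^2+|\cdot-v^\circ|^2$ over $\mathcal V$ tend to $v^\circ$ as $j\to\infty$. With the multipliers $2j\xi$, their residuals tend to zero, and these multipliers are bounded by (12). So $v^\circ$ is a KKT point. Since $F(v^\circ)\le F(v^*)\le\bar F$, we have $v^\circ=v^*$.

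The other KKT points are finite in number and have $F>\bar F$. By (6) and continuity of $F$ on $\mathcal V$, the run stays a fixed distance from all of them. It is therefore direct. If $\delta$ is small enough, every quiet step is attached to $v^*$. Hence $v^\dagger=v^*$ and $K=0$.

We next establish quadratic growth. Let $\hat v_j$ minimize $\mathcal L_j(v,\phi^*)-|v-v^*|^2/j$ over $\mathcal V$. The minimum is at most $F(v^*)$, so $\xi(\hat v_j)\to0$ and $\hat v_j\to v^*$. Put $\hat p_j=\phi^*+j\xi(\hat v_j)$. For large $j$, stationarity gives $\operatorname{res}(\hat v_j,\hat p_j)\le2|\hat v_j-v^*|/j$. By (12) and uniqueness of the multiplier, $\hat p_j\to\phi^*$. Then (4) gives

$$|\hat v_j-v^*|+j|\xi(\hat v_j)|\le C\big(|\hat v_j-v^*|/j+|\xi(\hat v_j)|\big).$$

This forces $\hat v_j=v^*$ for large $j$. Fix one such $j$. Then

$$\mathcal L_j(v,\phi^*)\ge F(v^*)+|v-v^*|^2/j\qquad(v\in\mathcal V).$$

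For $\rho\ge2j$, it follows that

$$a_k=\mathcal L_0(v_k,\phi^*)-F(v^*)+\frac\rho2\Big|\xi_k+\frac{e_k}\rho\Big|^2\ge\frac{|v_k-v^*|^2}j-\frac{j|e_k|^2}{\rho^2}.$$

By Lemma 5, $|v_k-v^*|\le C(e^{-\gamma k/\rho}+B_k)$ for $k\ge\rho$. In this range, Proposition 3 gives $B_k\le C(1+s)/\rho$. For $k<\rho$, (10) follows from boundedness of the iterates. This proves (10).

Finally, $\sigma_0=\ln^2\rho$ gives $s=\ln\rho$. For large $\rho$ this satisfies both (5) and $(1-C\varepsilon)s>\|\phi^*\|$, so Theorem 4(iv) gives (L). ∎
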